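# WHEN AN IDEALIZED EXACT PENALTY FUNCTION CAN BE COMPUTED

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCormick's idealized exact penalty function needs no threshold on its parameter, but it needs projections. This paper determines when a continuous, coercive function which equals the objective on the feasible set, and has exactly the constrained local minimizers, can be evaluated for every polynomial objective by exact arithmetic, comparisons, and calls to the objective and its derivatives. The constraints are polynomial equations with independent gradients defining a compact irreducible set $Z$, or one inequality defining a compact region with such a boundary. Finitely many operations suffice if and only if the points of $Z$ over some finitely generated field are dense. A bounded number suffices if and only if $Z$ is retract rational. For curves the cost is bounded in genus zero and logarithmic in genus one, and no finite evaluation exists in higher genus.

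## 1. Introduction

In [12] McCormick replaced a constrained problem by the unconstrained minimization of

$$E(x)=f[\mathrm{Pr}(x)]+q\|x-\mathrm{Pr}(x)\|^2,$$

where $\mathrm{Pr}(x)$ is a nearest feasible point. For every $q>0$ the two problems have the same local and global minimizers. Since projections are rarely available, he regarded Fletcher's function [9], and a second order function $M$ of his own, as computable substitutes. He left open whether the substitutes have spurious minimizers.

The same division persists in later work. Fletcher's function [7], [11] and the constraint dissolving functions [15] are given by formulas, but their guarantees require a parameter above a threshold depending on $f$. The functions of [10] and [14] need no threshold, but require an exact projection or an exact root along a ray.

Here it is shown exactly when the two advantages can be combined, for regular, compact, irreducible algebraic constraints. The lower bounds cover every adaptive program which uses arithmetic, comparisons, and derivatives of $f$ of any order. Three convex sets show the possible outcomes; $\delta$ is the distance from the evaluation point to the set.

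| Feasible set | Operations for one evaluation |
|---|---|
| $x^2+y^2\le1$ | bounded |
| $x^4+y^2\le1$ | of order $\log(1/\delta)$, optimal among functions Lipschitz at their minimizers |
| $x^4+y^4\le1$ | no finite number suffices |

The results concern exact arithmetic, with no bound on $f$ known in advance, and functions which reproduce the objective values. They do not concern approximate evaluation. Rational feasible points are studied from another point of view in [3]. The theorems of Faltings [8] and Banecki [1] are the main outside tools.

## 2. Programs Which Evaluate a Penalty Function

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in Z=\{x\in\mathbb R^n\mid h(x)=0\}. \tag{1}$$

Throughout, $h=(h_1,\dots,h_p)$ is polynomial, $1\le p<n$, and $h'$ has rank $p$ on $Z$. The set $Z$ is nonempty, compact, and irreducible as a real algebraic set. Write $\delta(x)$ for the distance from $x$ to $Z$, and $f_c(x)=\|x-c\|^2$.

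A *program* is a real number machine [4] with finitely many real constants, which may depend on $h$ but not on $f$. It can add, subtract, multiply, divide, and branch on a sign. It can also *query* a computed point $y$, receiving $f(y)$ or a partial derivative of $f$ at $y$. Addresses and orders of derivatives are kept in counters which change by one at a time. The *cost* of a run is its number of steps.

By Tarski's method [2], a program can decide any first order statement about polynomial inequalities whose coefficients it has computed. A fixed statement, such as $\delta(x)\le t$, has bounded cost.

A program computes an *idealized exact penalty function* if, for every polynomial $f$, it halts at every $x$ with an output $E_f(x)$ such that:

- **(P1)** $E_f$ is continuous, equals $f$ on the feasible set, and tends to $+\infty$ at infinity.
- **(P2)** The local minimizers of $E_f$ are exactly those of the constrained problem.

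The global minimizers then agree as well.

The lower bounds require much less. Let $U$ be an open neighborhood of $Z$, and let $\Omega=\{x\in U\mid h_1(x)<0\}$. Call a program *sound* if, for some fixed $U$ and every polynomial $f$, it halts on $\Omega$ and

$$E_f(x)\ge\min_Z f\quad(x\in\Omega),\qquad \limsup_{x\to z,\ x\in\Omega}E_f(x)\le f(z)\quad(z\in Z). \tag{2}$$

Properties (P1) and (P2) imply (2). McCormick's $E$ also satisfies (2), although it may be discontinuous away from $Z$.

The first theorem uses the familiar device of changing $f$ where the program has not looked [13].

**Theorem 1.** A sound program, run on a polynomial $f$ and a point $x\in\Omega$, queries some $y\in Z$ with $f(y)\le E_f(x)$.

**Proof:** Let $y_1,\dots,y_N$ be the queried points, and let $m$ exceed every order of derivative requested. Put $\Pi(u)=\prod_i\|u-y_i\|^{2m}$. For each $C\ge0$ the run on $f+C\Pi$ is identical to the run on $f$. By (2), the compact sets

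$$\{y\in Z\mid f(y)+C\Pi(y)\le E_f(x)\}$$

are nonempty. They decrease as $C$ increases, so they have a common point $y$. Then $\Pi(y)=0$ and $f(y)\le E_f(x)$. Q.E.D.

Such a point will be called a *witness*. The next theorem allows the constructions to be confined to a neighborhood of $Z$. It uses the fact that a local minimizer of a minimum of functions is a local minimizer of each function attaining the minimum there.

**Theorem 2.** Suppose a program computes a continuous function $E^0_f:\mathbb R^n\to(-\infty,+\infty]$. Suppose $E^0_f$ is finite on a fixed open set $V\supset Z$, is infinite outside a fixed bounded set, and has no local minimizer of finite value outside $Z$. Then some program computes a finite, continuous, coercive function which equals $E^0_f$ on a fixed neighborhood of $Z$ and has no local minimizer outside $Z$. The extra cost is a constant plus the cost of $E^0_f$ at finitely many fixed points.

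**Proof:** Cover $\mathbb R^n\setminus V$ by finitely many open balls and half-spaces whose closures miss $Z$. Every component of $\mathbb R^n\setminus Z$ meets $V$. After chains of overlapping balls are added, the sets can therefore be listed as $C_1,\dots,C_m$, with points

$$c_i\in C_i\cap(V\cup C_1\cup\dots\cup C_{i-1}).$$

Write $C_i=\{b_i>0\}$ with $b_i$ a concave polynomial. Let $\psi_i=\|x-c_i\|^2(1+1/b_i)$ on $C_i$, and $\psi_i=+\infty$ elsewhere. This function is convex, coercive, and continuous in the extended sense. Its only local minimizer in $C_i$ is $c_i$. Define

$$E_f^i=\min\{E_f^{i-1},\ E_f^{i-1}(c_i)+1+\psi_i\}.$$

The second term does not attain the minimum at $c_i$, so no local minimizer of finite value is created. The required function is $E_f^m$. Q.E.D.

## 3. Finitely Many Operations (Equality Case)

**Theorem 3.** If a sound program exists, then $Z\cap K^n$ is dense in $Z$ for some finitely generated subfield $K$ of $\mathbb R$.

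**Proof:** Let $K$ be generated over $\mathbb Q$ by the constants of the program. Given $z\in Z$ and $\eta>0$, choose $c\in\mathbb Q^n$ with $\|c-z\|<\eta$. By (2), there is $x\in\Omega\cap\mathbb Q^n$ with $E_{f_c}(x)<\eta^2$. Every number in the run on $(f_c,x)$ lies in $K$. Its witness $y$ therefore lies in $Z\cap K^n$, and $\|y-z\|<2\eta$. Q.E.D.

For the converse, a penalty function must be built from a countable set of feasible points. Each point will receive a cell in which descent leads toward it.

Choose $L,\mu>0$ such that, for $y\in Z$ and $\|x-y\|\le1$,

$$\mu\delta(x)\le\|h(x)\|\le L\delta(x),\qquad \|h'(x)(x-y)-h(x)\|\le L\|x-y\|^2 .$$

Let $\omega$ be continuous and strictly increasing on $[0,\infty)$, with $\omega(0)=0$. For $y\in Z$ and $0<r\le1/(2L)$, define

$$D(y,r)=\{x\mid \|x-y\|<1,\ \|x-y\|^2<r\|h(x)\|\},$$

$$\kappa(x)=\frac{\|x-y\|^4}{r^2\|h(x)\|^2},\qquad \varphi_{y,r}(x)=\frac{\omega(\|x-y\|^2)}{1-\kappa(x)}\quad(x\in D(y,r)).$$

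Put $\varphi_{y,r}=+\infty$ outside the cell $D(y,r)$. Inside it,

$$\|x-y\|^2<Lr\,\delta(x),\qquad \delta(x)\le\|x-y\|<Lr\le\tfrac12 . \tag{3}$$

Thus $\kappa=1$ at boundary points of the cell which are not in $Z$, and $\varphi_{y,r}$ is continuous off $Z$.

*The function $\varphi_{y,r}$ has no local minimizer in its cell.* To see this, put $v=x-y$. Then $\|h'(x)v-h(x)\|\le\frac12\|h(x)\|$, and hence

$$\kappa'(x)v=\kappa(x)\left[4-\frac{2h(x)^Th'(x)v}{\|h(x)\|^2}\right]\ge\kappa(x)>0 .$$

A short step toward $y$ decreases both $\kappa$ and $\|x-y\|$.

Let $r_k=12\cdot2^{-k}/\mu$. Choose $k_0$ so that $Lr_{k_0}\le\frac12$ and $h'$ has rank $p$ wherever $\delta\le2^{-k_0}$. For $k\ge k_0$ define the shell

$$S_k=\{x\mid 2^{-k-1}\le\delta(x)\le2^{-k}\}.$$

If $x\in S_k$, $y\in Z$ and $\|x-y\|\le2^{1-k}$, then $\kappa\le64/144$ for $r=r_k$. Hence

$$\varphi_{y,r_k}(x)\le2\,\omega(\|x-y\|^2). \tag{4}$$

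Given $q_k>0$ and a finite set $Y_k\subset Z$ which is $2^{-k}$-dense in $Z$, put

$$H_k(x)=\min_{y\in Y_k}\,[f(y)+q_k\varphi_{y,r_k}(x)]. \tag{5}$$

Off $Z$, this function is continuous and has no local minimizer of finite value. It is finite on $S_k$ and infinite where $\delta\ge Lr_k$.

**Theorem 4.** Suppose $Z\cap K^n$ is dense in $Z$ for a finitely generated field $K\subset\mathbb R$. Then a program computes an idealized exact penalty function using only values of $f$ on $Z$. Properties (P1) and (P2) hold for every continuous $f$. If $f\in C^2$ and $z$ is a local minimizer for (1), then $E_f(x)-f(z)=O(\|x-z\|^2)$.

**Proof:** The program stores generators of $K$ and enumerates $K^n$, retaining the zeros of $h$. It obtains $Y_k$ by stopping when the list is dense enough, which is decidable.

Take $\omega(t)=t$ and $q_k=1$. Let $E^0_f=f$ on $Z$, and let $E^0_f=\inf_{k\ge k_0}H_k$ elsewhere. Near a point outside $Z$, only finitely many $H_k$ are finite. Thus $E^0_f$ is computable, and off $Z$ it is continuous and has no local minimizer of finite value.

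Let $x\to z\in Z$ with $x\notin Z$. By (3), every finite term in (5) has $\|x-y\|^2<\delta(x)/2$, and the term is at least $f(y)$. Hence $\liminf E^0_f(x)\ge f(z)$. If $z$ is a local minimizer for (1), the same observation gives $E^0_f\ge f(z)$ near $z$.

For an upper bound, let $x\in S_k$. Some $y\in Y_k$ has $\|x-y\|\le2^{1-k}\le4\delta(x)$. By (4),

$$E^0_f(x)\le f(y)+32\,\delta(x)^2,\qquad \|y-z\|\le5\|x-z\|.$$

This proves continuity at $z$. It also proves the last assertion, since $f(y)-f(z)=O(\|y-z\|^2)$ on $Z$ at a local minimizer of a $C^2$ function.

Now apply Theorem 2. A local minimizer of the resulting function lies in $Z$, where the function equals $f$, so it is a local minimizer for (1). Q.E.D.

The same condition permits smoothness near $Z$. Let $a=h'(x)^+h(x)$, where $+$ denotes the generalized inverse. Let $b=h'(x)^+\gamma$, where $\gamma_j=a^Th_j''(x)a$. McCormick's second order function is

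$$M(x)=f(x)-f'(x)(a+\tfrac12b)+\tfrac12a^Tf''(x)a+q\|a\|^2 .$$

**Theorem 5.** Suppose the hypothesis of Theorem 4 holds, and fix $q>0$. Then a program computes an idealized exact penalty function which, for every polynomial $f$, equals $M$ on a neighborhood of $Z$ depending on $f$.

**Proof:** Put $\hat x=x-a-b/2$. Taylor's formula gives

$$a=x-\mathrm{Pr}(x)+O(\delta^2),\qquad h(\hat x)=O(\delta^3),\qquad M(x)=f(\hat x)+q\delta^2+O(\delta^3).$$

The map $\rho(x)=\mathrm{Pr}(\hat x)$ is therefore a smooth retraction of a neighborhood onto $Z$, and

$$\rho(x)=\mathrm{Pr}(x)+O(\delta^2),\qquad M(x)=f[\rho(x)]+q\delta^2+O(\delta^3). \tag{6}$$

The pair $(\rho,h)$ gives local coordinates near $Z$. For fixed $\rho$, the function $M$ has a nondegenerate minimum at $h=0$. By compactness, $M$ has no infeasible critical point near $Z$. Also $M\ge f\circ\rho$ near $Z$, so $M$ retains every local minimizer for (1).

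The program will guess $f$ from its Taylor polynomials, and use (5) wherever a guess fails a test. Let $f^{[k]}$ be the Taylor polynomial of degree $k$ at the origin, and let $M_k$ be the corresponding $M$. In (5), take $q_k=8^{-k}$ and make $Y_k$ an $8^{-k}$-dense set. Take $\omega$ piecewise linear with $\omega(16^i)=2^i$ for all integers $i$. Then $\frac12t^{1/4}\le\omega(t)\le t^{1/4}$.

Call $k>k_0$ *good* if the following conditions hold:

1. $f^{[k-1]}=f^{[k]}=f^{[k+1]}$.
2. $M_k$ has no critical point in $S_k$.
3. $H_k<M_k$ on $S_k$.

These conditions are decidable after finitely many queries. Call all other $k\ge k_0$ *bad*, and call $k\ge k_0$ *active* if one of $k-1,k,k+1$ is bad.

Put $G=M_k$ on each good shell, and $G=+\infty$ elsewhere. This is consistent by condition 1. Define

$$E^0_f=\min\Big\{G,\ \inf_{k\text{ active}}H_k\Big\}\ \text{ off }Z,\qquad E^0_f=f\ \text{ on }Z .$$

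Each evaluation involves only finitely many $k$. The function is finite on every shell, since bad indices are active.

A point interior to the union of the good shells has a neighborhood on which $G$ is smooth and has no critical point. A boundary point of this union, outside $Z$, belongs to a good shell $S_k$ and an adjacent bad shell. Then $k$ is active, and by condition 3 the term $G$ can be omitted near that point. Consequently $E^0_f$ is continuous off $Z$ and has no local minimizer of finite value there.

All large $k$ are good. Condition 1 holds because $f$ is a polynomial, and condition 2 was shown above. For condition 3, let $x\in S_k$ and choose $y\in Y_k$ within $8^{-k}$ of $\rho(x)$. For large $k$, (4) and (6) give

$$H_k(x)\le f[\rho(x)]+O(8^{-k})<f[\rho(x)]+\tfrac q8\,4^{-k}\le M(x).$$

Only finitely many cells therefore have active indices. In any one of them, (3) shows that $x\to y$ as $\delta(x)\to0$. Its term in (5) is at least $f(y)+\frac12q_k\|x-y\|^{1/2}$, whereas $M(x)=f(y)+O(\|x-y\|)$. Hence $E^0_f=M$ near $Z$. Theorem 2 completes the proof. Q.E.D.

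Theorems 3 and 5 say exactly when $M$ can be repaired, away from the feasible set, by a finite computation.

## 4. A Bounded Number of Operations (Equality Case)

The set $Z$ is *retract rational* if there are real rational maps $\sigma:Z\dashrightarrow\mathbb R^N$ and $\pi:\mathbb R^N\dashrightarrow Z$ whose composition $\pi\circ\sigma$ is defined, and is the identity, on a nonempty Zariski open subset of $Z$. Spheres are examples, by stereographic projection.

Two observations about the objectives $f_c$ are needed.

First, a run on $(f_c,x)$ has at most $3^T$ possible courses during its first $T$ steps. Along each course, every computed number is a rational function of $(x,c)$. Let $\mathcal Y_T$ consist of the query maps $y(x,c)$ for which $h\circ y$ vanishes identically. Then $|\mathcal Y_T|\le T3^T$.

Let $\Delta_T(x,c)$ be the product of the denominators of all the query maps and the numerators of all the nonzero functions $h_j\circ y$. This is a nonzero polynomial, and

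$$\Delta_T(x,c)\ne0\ \Longrightarrow\ \text{each point of $Z$ queried within $T$ steps is $y(x,c)$ for some } y\in\mathcal Y_T. \tag{7}$$

Second, let $c=z+h'(z)^T\lambda$ with $z\in Z$ and $\lambda$ small. These points fill a neighborhood of $Z$. Since $h'(z)(y-z)=O(\|y-z\|^2)$ uniformly for $y,z\in Z$,

$$f_c(y)-f_c(z)=\|y-z\|^2-2\lambda^Th'(z)(y-z)\ge\tfrac12\|y-z\|^2 .$$

A witness $y$ for $(f_c,x)$ therefore satisfies

$$\tfrac12\|y-z\|^2\le E_{f_c}(x)-f_c(z). \tag{8}$$

**Theorem 6.** Suppose a sound program has cost at most $T$ on $(f_c,x)$ for all $c\in\mathbb R^n$ and $x\in\Omega$. Then $Z$ is retract rational.

**Proof:** Choose $z_0\in Z$, a small $\lambda$, and a vector $v$ such that

$$h_1'(z_0)v<0,\qquad \Delta_T(z_0+v,\ z_0+h'(z_0)^T\lambda)\ne0 .$$

This is possible because $\Delta_T$ cannot vanish on an open set. Fix $\lambda$ and $v$. For each $y\in\mathcal Y_T$, substitution in its numerators and common denominator gives

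$$y(u+tv,\ u+h'(u)^T\lambda)=P(u,t)/Q(u,t),$$

where $P$ and $Q$ are polynomial and $Q(z_0,1)\ne0$.

Expand the finitely many polynomials $Q$ and $P-uQ$ in powers of $t$. Since $Z$ is irreducible and nonsingular, there is $z\in Z$ near $z_0$ at which no coefficient vanishes unless it vanishes on all of $Z$.

Put $c=z+h'(z)^T\lambda$. For all small $t>0$, the point $z+tv$ is in $\Omega$ and $\Delta_T(z+tv,c)\ne0$. By (2), (7) and (8), one of the quotients $P(z,t)/Q(z,t)$ tends to $z$ along a sequence $t\to0$. For this quotient, $P-uQ$ has higher order in $t$ than $Q$ at $u=z$.

Let $I$ be the ideal of polynomials vanishing on $Z$. By the choice of $z$, there are $m\ge0$ and $Q_0\notin I$ such that

$$Q\equiv t^mQ_0(u),\qquad P\equiv t^mQ_0(u)\,u\qquad \text{modulo } (I,\,t^{m+1}). \tag{9}$$

It remains to replace the limit $t\to0$ by a rational map. By the primitive element theorem, $Z$ is birational to an irreducible hypersurface $g(\xi)=0$, where $\xi=(\xi_0,\dots,\xi_{n-p})$ and $g$ does not divide $\partial_0g$. Let $\mathcal O$ be the ring of rational functions of $\xi$ with denominators prime to $g$. Then $\mathcal O/g\mathcal O$ is the function field of $Z$. Choose $\beta\in\mathcal O^n$ representing the coordinate functions of $Z$.

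The Newton map

$$\nu(\xi)=\xi-\frac{g(\xi)}{\partial_0g(\xi)}(1,0,\dots,0)$$

satisfies $\nu\equiv\xi$ modulo $g$, and $g\circ\nu\in g^2\mathcal O$. Choose $j$ with $2^j>m$, and put $u=\beta\circ\nu^j$. Then $u\equiv\beta$ modulo $g$. For $A\in I$ one has $A\circ\beta\in g\mathcal O$, and hence $A\circ u\in g^{m+1}\mathcal O$.

Substituting this $u$ and $t=g$ in (9) gives

$$Q(u,g)\in g^m[Q_0(\beta)+g\mathcal O],\qquad P(u,g)\in g^m[Q_0(\beta)\beta+g\mathcal O^n].$$

Since $Q_0(\beta)$ is a unit, the map $\pi=P(u,g)/Q(u,g)$ belongs to $\mathcal O^n$ and is congruent to $\beta$ modulo $g$. Also $h\circ\pi=0$, because $h(P/Q)=0$ identically. If $\sigma$ is the birational map from $Z$ to the hypersurface, then $\pi\circ\sigma$ is the identity. Q.E.D.

The converse uses Banecki's theorem [1, Theorem 1.8]. In the form obtained in its proof, it states that if a nonsingular real algebraic set $Z\subset\mathbb R^n$ is retract rational, then near each point of $Z$ there is a rational map from $\mathbb R^n$ into $Z$, regular at that point, which is the identity on $Z$.

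**Theorem 7.** Suppose $Z$ is retract rational, and let $\ell\ge1$ be an integer. Then a program of bounded cost computes an idealized exact penalty function. Properties (P1) and (P2) hold for every continuous $f$. If $f\in C^\ell$, then $E_f$ is $C^\ell$ on a neighborhood of $Z$ which is independent of $f$.

**Proof:** The local retractions are joined by a standard device from the theory of retracts. Cover $Z$ by open balls $B_1,\dots,B_m$, with a rational retraction $\rho_i$ regular near the closure of $B_i$. Choose a piecewise polynomial $C^\ell$ function $\chi_i$ which is one on $B_i$ and has compact support in the domain of $\rho_i$.

The map $\tilde\rho_i(x)=x+\chi_i(x)[\rho_i(x)-x]$ is $C^\ell$ on $\mathbb R^n$, fixes $Z$ pointwise, and maps $B_i$ into $Z$. Let $\rho=\tilde\rho_m\circ\dots\circ\tilde\rho_1$. A point close enough to $z\in Z\cap B_i$ is still in $B_i$ after the first $i-1$ maps. It is then sent into $Z$, where it remains. Thus $\rho$ retracts a neighborhood onto $Z$, at bounded cost.

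For small $\varepsilon$, the pair $(\rho,h)$ gives local coordinates near the closure of $V=\{x\mid\delta(x)<1,\ \|h(x)\|^2<\varepsilon\}$, and this closure lies in $\{\delta<1\}$. Put

$$E^0_f(x)=f[\rho(x)]+\frac{\|h(x)\|^2}{\varepsilon-\|h(x)\|^2}\quad(x\in V),$$

and $E^0_f=+\infty$ elsewhere. At a point of $V\setminus Z$, shrinking $h$ with $\rho$ fixed decreases $E^0_f$. Since $E^0_f\ge f\circ\rho$ on $V$, with equality on $Z$, the local minimizers in $Z$ are those of (1). Apply Theorem 2. Q.E.D.

## 5. Feasible Sets Which Are Curves

Let $p=n-1$. The *genus* of $Z$ is that of its nonsingular projective model $\mathcal C$.

The cost of an evaluation near a solution depends on how accurate the value must be. For $c\in\Omega$ near $Z$, with $z=\mathrm{Pr}(c)$, consider the mild requirement

$$E_{f_c}(x)\le f_c(z)+O(\|x-z\|)\qquad(x\to z,\ x\in\Omega). \tag{10}$$

The constant may depend on $c$. Differentiability or Lipschitz continuity at the solution implies (10).

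**Theorem 8.**

(a) In genus zero, an idealized exact penalty function can be computed at bounded cost.

(b) In genus one, an idealized exact penalty function satisfying (10) can be computed at cost $O(1+\log^+[1/\delta(x)])$ for $x\notin Z$, uniformly in $f$. No sound program has bounded cost. For every sound program satisfying (10), almost every $c\in\Omega$ near $Z$, and almost every $x\in\Omega$ near $z=\mathrm{Pr}(c)$, the run on $(f_c,x)$ costs at least

$$\tfrac14\log_2\frac1{\|x-z\|}-O(1),$$

where the constant does not depend on $x$.

(c) In genus two or more, no sound program exists.

**Proof:** A curve of genus zero with a real point is birational to the line over $\mathbb R$. Thus (a) follows from Theorem 7.

Faltings' theorem [8] states that a curve of genus at least two has only finitely many points over any finitely generated extension of $\mathbb Q$ over which it is defined. Enlarge the field in Theorem 3 so that the curve is defined over it. This proves (c).

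*The upper bound in (b).* The coordinates of $Z$ are bounded, so they have no real poles on $\mathcal C$. Since $Z$ is nonsingular, they identify $\mathcal C(\mathbb R)$ analytically with $Z$. After an origin is chosen, $Z$ is a group isomorphic to $\mathbb R/\mathbb Z$ or $\mathbb R/\mathbb Z\times\mathbb Z/2$. Its operations $\oplus$ and $\ominus$ have bounded cost, by the chord and tangent formulas.

Let $e:\mathbb R/\mathbb Z\to Z$ be an analytic isomorphism onto the identity component. A second component, if present, is treated in the same way after translation by a stored point.

Put $\tau=(\sqrt5-1)/2$ and $w_j=e(\tau^j)$. Store $w_1$ and $w_2$. Then

$$w_{j+2}=w_j\ominus w_{j+1}.$$

Now use the golden section subdivision. At stage one, divide $\mathbb R/\mathbb Z$ into arcs of lengths $\tau$ and $\tau^2$. To pass from stage $j$ to stage $j+1$, cut each arc of length $\tau^j$ into arcs of lengths $\tau^{j+1}$ and $\tau^{j+2}$. Record an arc by its length and by its *node*, the image under $e$ of its initial point. Each new node is obtained by adding $w_{j+1}$ to an old one.

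For some constant $\Lambda$, the nodes at stage $j$ are $\tau^j/\Lambda$-separated, and the image of each arc has diameter at most $\Lambda\tau^j$. In Theorem 4, let $Y_k$ be the nodes at the first stage $j$ with $\Lambda\tau^j\le2^{-k}$. By (3), only nodes within $B\tau^j$ of $x$ contribute to $H_k(x)$, where $B$ is a constant. Take $B\ge\Lambda/(1-\tau)$.

At each stage $j$, retain only the arcs whose nodes are within $B\tau^j$ of $x$. Nothing needed later is lost. Indeed, if a node at stage $j+1$ is within $B\tau^{j+1}$ of $x$, the node of its parent is within

$$B\tau^{j+1}+\Lambda\tau^j\le B\tau^j .$$

By separation, the number of retained arcs is bounded. Each stage thus has bounded cost. The program stops when $Lr_k\le\delta(x)$, after $O(1+\log^+[1/\delta(x)])$ stages.

*The lower bound in (b).* By Lüroth's theorem, applied on lines, every rational map from an affine space into a curve of positive genus is constant. Theorem 6 therefore excludes bounded cost. Moreover, $\mathcal Y_T$ consists of constant maps, whose values form a set $\Gamma_T\subset Z$ of at most $T3^T$ points.

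The part of $Z$ within $4^{-T}$ of $\Gamma_T$ has length $O(T(3/4)^T)$. These lengths are summable. By the Borel–Cantelli lemma, almost every $z\in Z$ has a constant $\alpha>0$ such that

$$\operatorname{dist}(z,\Gamma_T)\ge\alpha4^{-T}\quad\text{for all }T.$$

Since $\mathrm{Pr}$ is a submersion near $Z$, this holds at $z=\mathrm{Pr}(c)$ for almost every $c$ near $Z$. For almost every $c$, almost every $x$ also satisfies $\Delta_T(x,c)\ne0$ for all $T$.

If the run on such a pair halts in $T$ steps, its witness is in $\Gamma_T$. Then (8) and (10) give

$$\tfrac12\alpha^216^{-T}\le O(\|x-z\|).$$

Taking logarithms completes the proof. Q.E.D.

In a narrow cone around a normal at $z$, one has $\|x-z\|\le2\delta(x)$ near $z$. The two bounds in (b) then have the same order.

## 6. The Inequality Constrained Problem

Let $p=1$, retain the assumptions on $Z$, and consider

$$\text{minimize } f(x)\quad\text{subject to } x\in R=\{x\mid h(x)\ge0\}, \tag{11}$$

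where $R$ is compact. Feasible points are now easy to produce, since $R$ has interior. Nevertheless the same obstructions remain.

**Theorem 9.** Every program computing an idealized exact penalty function for (11) is sound. Conversely, such a program for (1) gives one for (11) at bounded extra cost. Hence the criteria of Theorems 3, 4, 6 and 7 for finite and bounded cost, and the cost bounds of Theorem 8, apply to (11).

**Proof:** Take $U=\mathbb R^n$. By (P1), $E_f$ attains its minimum over the closed set $\Omega\cup Z=\{h\le0\}$. By (P2), it cannot do so in the open infeasible set $\Omega$. Therefore $E_f\ge\min_Zf$ on $\Omega$. The other part of (2) follows from continuity.

Conversely, use $f(x)$ when $h(x)\ge0$, and the penalty function for (1) when $h(x)<0$. Property (P1) holds, and there is no infeasible local minimizer. A feasible local minimizer of this function is one for (11).

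A local minimizer for (11) in the interior of $R$ is clearly retained. One lying in $Z$ is also a local minimizer for (1), so it is retained as well. Q.E.D.

Smoothness across $Z$ is not asserted for (11). The boundaries in the table of Section 1 have genera $0$, $1$ and $3$, so the table follows from Theorems 8 and 9.

Raising the dimension can help. Elkies [6] proved that the rational points are dense on the surface $x^4+y^4+z^4=1$. The region $x^4+y^4+z^4\le1$ therefore admits a finite program, although its planar section $x^4+y^4\le1$ does not. It admits none of bounded cost, because a smooth quartic surface is not the image of a dominant rational map from an affine space.

Finally, extracting a few roots does not remove the obstruction in general. Suppose a program has algebraic constants and may extract real roots of polynomials whose coefficients it has computed. Suppose the product of their degrees in each run is at most $d-2$. Theorem 1 is unchanged. If the program is sound, the proof of Theorem 3 gives a dense set of points of degree at most $d-2$ over one number field.

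A smooth plane curve of degree $d\ge7$ over a number field has only finitely many such points [5]. Thus no program of this kind computes an idealized exact penalty function for $x^d+y^d\le1$ when $d\ge8$ is even. A single $d$th root does suffice: in Theorem 7, use the radial retraction $\rho(x,y)=(x,y)/(x^d+y^d)^{1/d}$, as in [14], and store its values at the fixed points needed in Theorem 2.
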